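\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On a single definite formulation for both small and large
generalized singular values of a matrix pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized singular value decomposition (GSVD) of an $m\times n$ matrix
$A$ and a $p\times n$ matrix $B$, $m,p\geq n$, is often computed from one of
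two augmented definite matrix pairs. One of them can lose half of the digits
at large generalized singular values and the other at small ones, even if the
stacked matrix $G=[A^T,B^T]^T$ is perfectly conditioned. We ask whether a
choice has to be made at all. For $G$ of full column rank, we give an explicit
symmetric definite pair of order $m+p+n$ whose eigenvalues are obtained from
the GSVD by trisecting angles. Small symmetric perturbations of relative size
$\epsilon$ change every recovered generalized singular value by
$\mathcal{O}(\kappa^2(G)\epsilon)$ in the chordal metric, whatever the
conditioning of $A$ and $B$. We also bound the errors of the recovered
vectors. For $n\geq2$ we prove that the order $m+p+n$ is the least possible
for such uniform accuracy, among all twice continuously differentiable
Hermitian formulations that have a positive definite second matrix and no
spurious eigenvalues in the interval of interest.

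\medskip
\noindent\textbf{Keywords} Generalized singular value decomposition $\cdot$
CS decomposition $\cdot$ definite matrix pair $\cdot$ Jordan--Wielandt matrix
$\cdot$ perturbation analysis $\cdot$ backward error

\noindent\textbf{Mathematics Subject Classification} 65F15 $\cdot$ 65F35
$\cdot$ 15A18 $\cdot$ 15A22
\end{abstract}

\section{Introduction}\label{sec:1}

The generalized singular value decomposition (GSVD), due to Van Loan
\cite{vanloan} and to Paige and Saunders \cite{paige}, diagonalizes two
matrices with a common right factor. It underlies general-form regularization
and constrained least squares, and it contains the CS decomposition as a
special case \cite{golub}.

Let $A\in\R^{m\times n}$ and $B\in\R^{p\times n}$ with $m,p\geq n$, and assume
that $G=[A^T,B^T]^T$ has full column rank. The matrices $A$ and $B$ themselves
may be rank deficient. We write the GSVD as
\begin{equation}\label{gsvd}
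 Ax_i=\alpha_iu_i,\qquad Bx_i=\beta_iv_i,\qquad
 \alpha_i=\sin\theta_i,\quad\beta_i=\cos\theta_i,\qquad i=1,\dots,n,
\end{equation}
where $0\leq\theta_1\leq\dots\leq\theta_n\leq\pi/2$, the matrix
$X=[x_1,\dots,x_n]$ is nonsingular, and $U=[u_1,\dots,u_n]$ and
$V=[v_1,\dots,v_n]$ have orthonormal columns. The generalized singular values
are $\sigma_i=\tan\theta_i\in[0,\infty]$. The chordal distance between
$\sigma=\tan\theta$ and $\wh\sigma=\tan\wh\theta$ is
$\chi(\wh\sigma,\sigma)=\sin|\wh\theta-\theta|$.

For the ordinary SVD, the Jordan--Wielandt matrix gives a symmetric eigenvalue
problem that determines all singular values as accurately as the data do. For
the GSVD there are two counterparts \cite{hochstenbach},
\begin{align}
 (\wh A,\wh B)&=\left(\begin{bmatrix}0&A\\A^T&0\end{bmatrix},
 \begin{bmatrix}I&0\\0&B^TB\end{bmatrix}\right),\label{pair1}\\
 (\wt B,\wt A)&=\left(\begin{bmatrix}0&B\\B^T&0\end{bmatrix},
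 \begin{bmatrix}I&0\\0&A^TA\end{bmatrix}\right).\label{pair2}
\end{align}
Huang and Jia \cite{huangjia} compare them in finite precision arithmetic.
Their bound for the chordal error contains the factor $1/\beta_i$ for
\eqref{pair1} and $1/\alpha_i$ for \eqref{pair2}. Assuming that at least one
of $A$ and $B$ is well conditioned, they conclude that the cross product
should be formed from that matrix. These formulations are also the basis of
recent contour integral and LOBPCG methods \cite{liu,shan}. If $A$ and $B$ are
both ill conditioned, however, neither formulation need be accurate on the
whole spectrum. This happens already for $G^TG=I$, when every $\theta_i$ is
perfectly conditioned.

Several other approaches are known. For principal angles, one can solve a sine
problem and a cosine problem and merge the results \cite{knyazev}. Gawlik,
Nakatsukasa and Sutton \cite{gawlik} compute the CS decomposition from the
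difference of $(A^TA)^{1/2}$ and $(B^TB)^{1/2}$. They observe that the
eigenvalues should depend on the angles with a derivative bounded away from
zero, a principle that we use as well. Their matrix requires two polar
decompositions and is dense in general. Zwaan \cite{zwaan} gives a pencil of
order $2m+p+n$ without cross products, which performs well in his experiments
with ill conditioned $G$. That pencil is not definite. It has nonreal
eigenvalues, and it has Jordan blocks at zero and infinite generalized
singular values.

This leads to the question of this paper: {\em is there one explicit definite
formulation that is accurate for small and large generalized singular values
alike, and how large must it be?} We show that the pair
\begin{equation}\label{MK}
 (M,K)=\left(\begin{bmatrix}-I_m&0&A\\0&I_p&B\\A^T&B^T&0\end{bmatrix},
 \begin{bmatrix}I_m&0&0\\0&I_p&0\\0&0&\frac12(A^TA+B^TB)\end{bmatrix}\right)
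\end{equation}
is such a formulation. Its ingredients are familiar. The matrix $M$ is an
augmented matrix of an indefinite least squares problem \cite{bojanczyk}, and
$K$ has the form of a block diagonal saddle point preconditioner
\cite{murphy}. With the factor $\frac12$, the characteristic polynomial splits
into shifted Chebyshev cubics, and $n$ of the eigenvalues are nearly affine
functions of the $\theta_i$. To our knowledge, this pair has not been used for
the GSVD before. Our bounds for it involve neither $\kappa(A)$ nor
$\kappa(B)$. They do contain $\kappa^2(G)$, as the bounds for \eqref{pair1}
and \eqref{pair2} do in the worst case.

We then prove that, for $n\geq2$, the order $m+p+n$ cannot be reduced. This
lower bound assumes no block structure and no polynomial dependence on the
data. It covers every Hermitian pair that is a twice continuously
differentiable function of $(A,B)$, keeps its second matrix positive definite,
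and has no spurious eigenvalues in the interval that carries the generalized
singular values. If such a pair has smaller order, then a perturbation of size
$\epsilon$ can cause a chordal error of order $\sqrt\epsilon$ or more in the
values recovered from its eigenvalues.

Section~\ref{sec:2} gives the eigendecomposition of \eqref{MK} and error
bounds for the generalized singular values. Section~\ref{sec:3} treats the
vectors, and Section~\ref{sec:4} proves the lower bound.
Section~\ref{sec:5} discusses when to use \eqref{MK}, and
Section~\ref{sec:6} concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\sigma_{\min}(Z)=\min_{\|c\|=1}\|Zc\|$,
$\mathcal{R}(Z)$ is the range of $Z$, and $Z^\dagger$ is its Moore--Penrose
inverse. We scale $A$ and $B$ by a common factor so that $\|G\|=1$, and put
$\kappa=\kappa(G)=\|G^\dagger\|$. Since $GX$ has orthonormal columns,
$1\leq\|x_i\|\leq\kappa$. Also $\|M\|\leq2$, $\|K\|=1$ and
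$\|K^{-1}\|=2\kappa^2$.

\section{A definite formulation and the accuracy of generalized singular
values}\label{sec:2}

\subsection{The generalized eigendecomposition}

Define
\begin{equation}\label{phi}
 \varphi(\theta)=2\sin\Big(\frac{2\theta}{3}-\frac{\pi}{6}\Big).
\end{equation}
This function satisfies $\varphi(\pi/2-\theta)=-\varphi(\theta)$, and it maps
$[0,\pi/2]$ onto $[-1,1]$ with
\begin{equation}\label{slope}
 \frac{2}{\sqrt3}\leq\varphi'(\theta)=\frac23\sqrt{4-\varphi(\theta)^2}
 \leq\frac43,\qquad 0\leq\theta\leq\frac{\pi}{2}.
\end{equation}

\begin{theorem}\label{thm:eig}
The eigenvalues of $(M,K)$ are $-1$ taken $m-n$ times, $1$ taken $p-n$ times,
and, for $i=1,\dots,n$,
\[
 \varphi(-\theta_i)\in[-2,-1],\qquad
 \lambda_i:=\varphi(\theta_i)\in[-1,1],\qquad
 \varphi(\pi-\theta_i)\in[1,2].
\]
In particular, $\lambda_i$ is the $(m+i)$th smallest eigenvalue. It satisfies
\begin{equation}\label{recover}
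 \alpha_i=\tfrac12(1+\lambda_i)\sqrt{2-\lambda_i},\qquad
 \beta_i=\tfrac12(1-\lambda_i)\sqrt{2+\lambda_i},
\end{equation}
and it has the eigenvector
\begin{equation}\label{evec}
 y_i=\frac{1}{\sqrt6}\begin{bmatrix}\sqrt{2-\lambda_i}\,u_i\\
 -\sqrt{2+\lambda_i}\,v_i\\2x_i\end{bmatrix}.
\end{equation}
The vectors $y_1,\dots,y_n$ are $K$-orthonormal.
\end{theorem}

\begin{proof}
Complete $U$ and $V$ to orthogonal matrices and set
\begin{equation}\label{P}
 P=\diag\big([U,U_\perp],\,[V,V_\perp],\,\sqrt2X\big).
\end{equation}
Then $P^TKP=I$. Up to a permutation, $P^TMP$ is the direct sum of $-I_{m-n}$,
$I_{p-n}$ and the matrices
\[
 T_i=\begin{bmatrix}-1&0&\sqrt2\alpha_i\\0&1&\sqrt2\beta_i\\
 \sqrt2\alpha_i&\sqrt2\beta_i&0\end{bmatrix},\qquad
 \det(\lambda I-T_i)=\lambda^3-3\lambda-2\cos2\theta_i.
\]
The triple angle formula gives
$\varphi(\theta)^3-3\varphi(\theta)=2\cos2\theta$. Hence
$\varphi(-\theta_i)$, $\varphi(\theta_i)$ and $\varphi(\pi-\theta_i)$ are roots
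of this cubic. They lie in the stated intervals and are distinct for
$0<\theta_i<\pi/2$, so they are all the roots. The two endpoints follow by
continuity.

From $2\cos2\theta_i=\lambda_i^3-3\lambda_i$ we obtain
\[
 4\alpha_i^2=2-2\cos2\theta_i=(1+\lambda_i)^2(2-\lambda_i),\qquad
 4\beta_i^2=2+2\cos2\theta_i=(1-\lambda_i)^2(2+\lambda_i),
\]
which is \eqref{recover}. Put $a=\sqrt{2-\lambda_i}$ and
$b=\sqrt{2+\lambda_i}$. By \eqref{recover},
\[
 -a+2\alpha_i=\lambda_ia,\qquad -b+2\beta_i=-\lambda_ib,\qquad
 \alpha_ia-\beta_ib=\lambda_i.
\]
Thus $[a,-b,\sqrt2]^T$ is an eigenvector of $T_i$ for $\lambda_i$, and its
squared norm is $6$. Normalizing it and applying $P$ gives \eqref{evec}.
\end{proof}

The factor $\frac12$ in $K$ is what makes two roots of the cubic meet at $-1$
when $\alpha_i=0$ and at $1$ when $\beta_i=0$. Near these points the roots
separate linearly, like the eigenvalues $\pm\sigma$ of a Jordan--Wielandt
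matrix, so that neither $\alpha_i$ nor $\beta_i$ is squared.

\subsection{The accuracy of generalized singular values}

We model a backward stable symmetric eigensolver by assuming that it returns
eigenpairs of $(M+E,K+F)$, where
\begin{equation}\label{pert}
 E=E^T,\qquad F=F^T,\qquad \|E\|,\|F\|\leq\epsilon,\qquad
 0<\kappa^2\epsilon\leq\tfrac18.
\end{equation}
The rounding errors made in forming $A^TA+B^TB$ can be included in $F$.

\begin{theorem}\label{thm:values}
Under \eqref{pert}, $K+F$ is positive definite. Let $\wh\lambda_i$ be the
point of $[-1,1]$ nearest to the $(m+i)$th smallest eigenvalue of
$(M+E,K+F)$. Define $\wh\theta_i\in[0,\pi/2]$ by
$\varphi(\wh\theta_i)=\wh\lambda_i$, and let $\wh\sigma_i=\tan\wh\theta_i$.
Then, for $i=1,\dots,n$,
\begin{equation}\label{valuebound}
 |\wh\lambda_i-\lambda_i|\leq8\kappa^2\epsilon,\qquad
 \chi(\wh\sigma_i,\sigma_i)\leq|\wh\theta_i-\theta_i|\leq7\kappa^2\epsilon.
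\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=2\kappa^2\epsilon\leq\frac14$. If $y^TKy=1$, then
$|y^TEy|\leq\eta$ and $|y^TFy|\leq\eta$, so $K+F$ is positive definite.
Theorem~\ref{thm:eig} gives $|y^TMy|\leq2$, and therefore
\[
 \left|\frac{y^T(M+E)y}{y^T(K+F)y}-y^TMy\right|
 =\frac{|y^TEy-(y^TMy)(y^TFy)|}{1+y^TFy}\leq\frac{3\eta}{1-\eta}\leq4\eta.
\]
By the Courant--Fischer theorem, no ordered eigenvalue moves by more than
$4\eta$. Projection onto $[-1,1]$ does not increase the distance from
$\lambda_i$. The second bound follows from \eqref{slope} and $4\sqrt3<7$.
\end{proof}

Theorem~\ref{thm:values} covers multiple, zero and infinite generalized
singular values. We next compare the three formulations on an individual
component. Let $\sigma=\alpha/\beta\in(0,\infty)$ be simple, with right vector
$x$. Define its condition number in a formulation as the upper limit of
$\chi(\wh\sigma,\sigma)/\sqrt{\|E\|^2+\|F\|^2}$ when the perturbations $E$ and
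$F$ of the two matrices tend to zero. For \eqref{pair1} and \eqref{pair2} the
condition numbers are
\begin{equation}\label{oldcond}
 \wh c=\frac{\|x\|^2+\beta^2}{2\beta}\qquad\mbox{and}\qquad
 \wt c=\frac{\|x\|^2+\alpha^2}{2\alpha}.
\end{equation}
These are the constants in \cite[Section~2.1]{huangjia}. They are attained
when $E$ and $F$ are suitable multiples of the outer product of the
eigenvector with itself.

\begin{theorem}\label{thm:cond}
Let $\sigma\in(0,\infty)$ be simple and $\lambda=\varphi(\arctan\sigma)$. The
condition number of $\sigma$ in the formulation \eqref{MK} is
\[
 c=(1+\|x\|^2)\sqrt{\frac{1+\lambda^2}{4-\lambda^2}}
 \leq\sqrt{\frac23}\,(1+\|x\|^2)\leq\sqrt{\frac83}\,\min\{\wh c,\wt c\}.
\]
\end{theorem}

\begin{proof}
The eigenvalue $\lambda$ is simple. With $y$ from \eqref{evec}, its first
order change is $y^T(E-\lambda F)y$. The largest modulus of this expression
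for $\|E\|^2+\|F\|^2=1$ is $\sqrt{1+\lambda^2}\,\|y\|^2$, and
$\|y\|^2=\frac23(1+\|x\|^2)$. Dividing by the derivative in \eqref{slope}
gives $c$. The first inequality holds because $|\lambda|\leq1$. For
$t\in\{\alpha,\beta\}$ we have $0<t\leq1\leq\|x\|$, so
\[
 \frac{\|x\|^2+t^2}{t}-(1+\|x\|^2)=\frac{(1-t)(\|x\|^2-t)}{t}\geq0.
\]
This proves the second inequality.
\end{proof}

Thus, on every such component, the condition number for \eqref{MK} is at most
$1.64$ times that of the better of \eqref{pair1} and \eqref{pair2}.

\begin{example}\label{ex}
Let $A=\diag(s,\sqrt{1-s^2})$ and $B=\diag(\sqrt{1-s^2},s)$ with $s>0$ small,
so that $\kappa=1$. In \eqref{pair1}, changing the entry $s^2$ of $B^TB$ to
$4s^2$ halves $\sigma_2$. In \eqref{pair2}, the same change in $A^TA$ doubles
$\sigma_1$. For $s=10^{-8}$ these perturbations have norm
$3\cdot10^{-16}$. In \eqref{MK}, symmetric perturbations of this size move
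both angles by at most $21s^2$. Both generalized singular values then have
relative errors below $3\cdot10^{-7}$.
\end{example}

\section{The accuracy of generalized singular vectors}\label{sec:3}

The eigenvector \eqref{evec} contains $u_i$, $v_i$ and $x_i$ with coefficients
that are bounded away from zero. Hence no left vector has to be recovered by
dividing $Ax_i$ by $\alpha_i$ or $Bx_i$ by $\beta_i$. We state the
consequences in terms of residuals, so that they also apply to iterative
eigensolvers.

Let $\Lambda$ be a $k\times k$ diagonal matrix of approximate eigenvalues in
$[-1,1]$. Let $Y=[Y_1^T,Y_2^T,Y_3^T]^T$, partitioned like $M$, hold $k$
linearly independent real approximate eigenvectors. We always multiply $Y$ by a
positive scalar so that $\sigma_{\min}(K^{1/2}Y)=1$. Define the residual norm
\[
 \rho=\|K^{-1/2}(MY-KY\Lambda)\|
\]
and the {\em weights}
\[
 \omega_1=\sigma_{\min}(Y_1),\quad \omega_2=\sigma_{\min}(Y_2),\quad
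 \omega_3=\sigma_{\min}(GY_3)/\sqrt2,\quad
 \omega=\min\{\omega_1,\omega_2,\omega_3\}.
\]
For $k=1$ the weights are the norms of the three blocks of $K^{1/2}Y$. By
\eqref{evec} and the orthonormality of the columns of $U$, $V$ and $GX$,
\begin{equation}\label{balanced}
 \mbox{every nonzero vector in } \operatorname{span}\{y_1,\dots,y_n\}
 \mbox{ has }\omega\geq1/\sqrt6.
\end{equation}
The next lemma shows that this balance survives perturbation.

\begin{lemma}\label{lem:weights}
{\rm(i)} If $\|\Lambda\|<1$ and $\rho\leq(1-\|\Lambda\|)/8$, then
$\omega\geq\frac14$.

{\rm(ii)} Assume \eqref{pert}, and let $\wh\lambda_i$ be as in
Theorem~\ref{thm:values}. Let $\mathcal{Y}_i$ be spanned by the eigenvectors
of $(M+E,K+F)$ whose eigenvalues lie within $128\kappa^2\epsilon$ of
$\wh\lambda_i$. Then every nonzero vector in $\mathcal{Y}_i$, taken with
$\Lambda=\wh\lambda_i$, has $\rho\leq164\kappa^2\epsilon$, and
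$\mathcal{Y}_i$ contains a vector with $\omega\geq\frac14$.
\end{lemma}

\begin{proof}
(i) Extend $y_1,\dots,y_n$ to a $K$-orthonormal eigenbasis. Let $Z$ hold the
coefficients of $Y$ along the added eigenvectors, and let $\Lambda_0$ be the
diagonal matrix of their eigenvalues. These eigenvalues have modulus at least
one, and $\|\Lambda_0Z-Z\Lambda\|\leq\rho$. Hence
$\|Z\|\leq\rho+\|Z\|\|\Lambda\|$, so $\|Z\|\leq\frac18$. For any unit vector
$c$, the part of $Yc$ in $\operatorname{span}\{y_1,\dots,y_n\}$ therefore has
$K$-norm at least $\sqrt{63}/8$, and the remainder has $K$-norm at most
$\frac18$. By \eqref{balanced},
$\omega\geq\sqrt{63}/(8\sqrt6)-\frac18>\frac14$.

(ii) Apply the congruence with $K^{-1/2}$. The exact pair becomes $(H,I)$ and
the perturbed pair becomes $(H',K')$, with
$\|H'-H\|,\|K'-I\|\leq\eta=2\kappa^2\epsilon$. In particular, the eigenvalues
of $K'$ lie in $[\frac34,\frac54]$. Expansion in $K'$-orthonormal eigenvectors
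shows that every $z\in K^{1/2}\mathcal{Y}_i$ satisfies
$\|(H'-\wh\lambda_iK')z\|\leq\frac54\cdot64\eta\|z\|$. Thus
$\|(H-\wh\lambda_iI)z\|\leq82\eta\|z\|$, which is the first claim.

Now take the unit vector $z=K^{1/2}y_i$. By \eqref{valuebound},
$\|(H'-\wh\lambda_iK')z\|\leq6\eta$. Write $z=z'+z''$, where
$z'\in K^{1/2}\mathcal{Y}_i$ and $z''$ is a combination of the other
eigenvectors of $(H',K')$. The same expansion gives
$\|z''\|\leq\frac43\cdot6\eta/(64\eta)=\frac18$. Each block of $z'$ has norm at
least $1/\sqrt6-\frac18$, while $\|z'\|\leq\frac98$. The quotient of these two
numbers exceeds $\frac14$.
\end{proof}

Part (ii) is needed only if $\alpha_i$ or $\beta_i$ is
$\mathcal{O}(\kappa^2\epsilon)$. Then $\lambda_i$ belongs to a cluster at $-1$
or $1$, and a single computed eigenvector may have a zero block. The same
occurs for a Jordan--Wielandt matrix at a numerically zero singular value. A
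vector of $\mathcal{Y}_i$ that maximizes a given weight is found from an
eigenvalue problem of order $\dim\mathcal{Y}_i$.

\subsection{Forward errors}

\begin{theorem}\label{thm:forward}
Let $k=1$ and $\Lambda=\varphi(\wh\theta)$ with $\wh\theta\in[0,\pi/2]$. Take
the blocks $\wh u=Y_1$, $\wh v=-Y_2$ and $\wh x=Y_3$ as approximations to the
directions of $u_i$, $v_i$ and $x_i$, and let
$\delta=\min_{j\neq i}|\theta_j-\wh\theta|$. Each of the following bounds
holds whenever its denominator is nonzero:
\begin{gather*}
 \sin\angle(G\wh x,Gx_i)\leq\frac{\pi\rho}{2\omega_3\delta},\\
 \sin\angle(\wh u,u_i)\leq\frac{\pi\rho}{2\omega_1\min\{\delta,\wh\theta\}},
 \qquad
 \sin\angle(\wh v,v_i)\leq
 \frac{\pi\rho}{2\omega_2\min\{\delta,\frac{\pi}{2}-\wh\theta\}}.
\end{gather*}
The first minimum may be replaced by $\delta$ if $m=n$, and the second if
$p=n$.
\end{theorem}

\begin{proof}
Put $\wh\lambda=\varphi(\wh\theta)$. By \eqref{slope},
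\begin{equation}\label{dist}
 |\wh\lambda-\varphi(\theta_j)|\geq\tfrac2\pi|\wh\theta-\theta_j|,\qquad
 \wh\lambda+1\geq\tfrac2\pi\wh\theta,\qquad
 1-\wh\lambda\geq\tfrac2\pi(\tfrac\pi2-\wh\theta).
\end{equation}
The function $-1-\varphi(-\theta)$ is concave on $[0,\pi/2]$ with end values
$0$ and $1$, so it is at least $2\theta/\pi$. Consequently
$\wh\lambda-\varphi(-\theta_j)\geq\frac2\pi(\wh\theta+\theta_j)$. The symmetry
of $\varphi$ gives
$\varphi(\pi-\theta_j)-\wh\lambda\geq\frac2\pi(\pi-\wh\theta-\theta_j)$. Hence,
for $j\neq i$, all three eigenvalues of $T_j$ are at distance at least
$2\delta/\pi$ from $\wh\lambda$.

With $P$ from \eqref{P}, the vector $z=P^{-1}Y$ has unit length, its blocks
have norms $\omega_1,\omega_2,\omega_3$, and
$\rho=\|(P^TMP-\wh\lambda I)z\|$. The number
$\omega_3\sin\angle(G\wh x,Gx_i)$ is the norm of the third block of $z$ with
its $i$th entry deleted. The remaining entries belong to the summands $T_j$
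with $j\neq i$, so their norm is at most $\pi\rho/(2\delta)$.

Likewise, $\omega_1\sin\angle(\wh u,u_i)$ is the norm of the first block of
$z$ with its $i$th entry deleted. The remaining entries belong to the $T_j$
with $j\neq i$ and, if $m>n$, to $-I_{m-n}$. For the latter we use the second
inequality in \eqref{dist}. The bound for $\wh v$ follows in the same way from
the third.
\end{proof}

Under \eqref{pert}, Lemma~\ref{lem:weights}(ii) provides
$\rho/\omega=\mathcal{O}(\kappa^2\epsilon)$ for every $i$, with an absolute
constant. The extra gap in the bound for $\wh u$ belongs to the GSVD itself.
Indeed, if $m>n$, rotating $u_i$ by an angle $\xi$ out of $\mathcal{R}(U)$
changes $A$ by at most $\alpha_i\xi$. The same applies to $v_i$.

\subsection{Backward errors}

For clustered angles the individual vectors are ill determined. One then wants
orthonormal vectors that together form a partial GSVD of a nearby pair. These
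are obtained by orthogonalizing the three blocks of $Y$ separately. Put
\[
 \Gamma_\pm=(2I\pm\Lambda)^{1/2},\qquad
 D_\alpha=\tfrac12(I+\Lambda)\Gamma_-,\qquad
 D_\beta=\tfrac12(I-\Lambda)\Gamma_+,
\]
so that $D_\alpha^2+D_\beta^2=I$. For $\omega>0$, let $\wh U$ and $\wh V$ be
the orthonormal polar factors of $Y_1\Gamma_-^{-1}$ and $-Y_2\Gamma_+^{-1}$,
and let $\wh X=Y_3(Y_3^TG^TGY_3)^{-1/2}$.

\begin{theorem}\label{thm:backward}
If $\omega>0$, there are $A'=A+\Delta A$ and $B'=B+\Delta B$ with
\[
 \|\Delta A\,G^\dagger\|\leq\frac{3\rho}{\omega},\qquad
 \|\Delta B\,G^\dagger\|\leq\frac{3\rho}{\omega},
\]
for which the equations of a partial GSVD hold exactly:
\begin{equation}\label{partial}
 A'\wh X=\wh UD_\alpha,\qquad B'\wh X=\wh VD_\beta,\qquad
 A'^T\wh UD_\beta=B'^T\wh VD_\alpha.
\end{equation}
\end{theorem}

The proof uses a variant of Kahan's residual bound for nonorthogonal bases
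(see \cite[Chapter~11]{parlett}), which we prove for completeness.

\begin{lemma}\label{lem:kahan}
Let $H$ and $D$ be symmetric, and let $Z$ have full column rank and
orthonormal polar factor $Q$. Then
$\|HQ-QD\|\leq\sqrt2\,\|HZ-ZD\|/\sigma_{\min}(Z)$.
\end{lemma}

\begin{proof}
Write $Z=QC$ with $C$ positive definite, and put $R=HZ-ZD$ and $T=HQ-QD$. Then
$R=TC+Q(DC-CD)$. It follows that $(I-QQ^T)T=(I-QQ^T)RC^{-1}$, which has norm
at most $\|R\|/\sigma_{\min}(Z)$. The matrix $T_0=Q^TT$ is symmetric and
$DC-CD$ is skew-symmetric, so $T_0C+CT_0=Q^TR+R^TQ$. Evaluating both quadratic
forms at a dominant unit eigenvector of $T_0$ gives
$\|T_0\|\leq\|R\|/\sigma_{\min}(Z)$. Finally,
$\|T\|^2\leq\|T_0\|^2+\|(I-QQ^T)T\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
Replacing $(A,B,Y_3)$ by $(AX,BX,X^{-1}Y_3)$ changes neither $\rho$ nor the
weights. A perturbation $\Delta$ of $AX$ corresponds to
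$\Delta A=\Delta X^{-1}$, and $\|\Delta A\,G^\dagger\|=\|\Delta\|$; the same
holds for $B$. So we may assume $G^TG=I$.

Let $R_1,R_2,R_3$ be the blocks of $MY-KY\Lambda$, and set
$U_0=Y_1\Gamma_-^{-1}$, $V_0=-Y_2\Gamma_+^{-1}$ and $X_0=Y_3/2$. The first two
block rows read
\begin{equation}\label{R0}
 R_0:=\frac12\begin{bmatrix}R_1\\R_2\end{bmatrix}
 =\begin{bmatrix}AX_0-U_0D_\alpha\\BX_0-V_0D_\beta\end{bmatrix},
 \qquad\|R_0\|\leq\frac\rho2.
\end{equation}
Put $S=A^TU_0D_\beta-B^TV_0D_\alpha$. Eliminating $Y_3$ from the third block
row gives
\[
 R_3+G^TR_0\Lambda
 =\tfrac12A^TY_1(2I+\Lambda)(I-\Lambda)+\tfrac12B^TY_2(2I-\Lambda)(I+\Lambda)
 =S\,\Gamma_-\Gamma_+.
\]
Here $\|R_3\|\leq\rho/\sqrt2$ and $\sigma_{\min}(\Gamma_-\Gamma_+)\geq\sqrt3$,
so $\|S\|\leq(\rho/\sqrt2+\rho/2)/\sqrt3\leq\rho/\sqrt2$. From
$G^TR_0=X_0-A^TU_0D_\alpha-B^TV_0D_\beta$ we obtain
\begin{equation}\label{adjoint}
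 A^TU_0-X_0D_\alpha=SD_\beta-G^TR_0D_\alpha,\qquad
 B^TV_0-X_0D_\beta=-SD_\alpha-G^TR_0D_\beta.
\end{equation}
Since $D_\alpha^2+D_\beta^2=I$, both matrices in \eqref{adjoint} have norm at
most $(\|S\|^2+\|R_0\|^2)^{1/2}\leq\sqrt3\rho/2$.

Apply Lemma~\ref{lem:kahan} with
\[
 H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad
 D=\begin{bmatrix}0&D_\alpha\\D_\alpha&0\end{bmatrix},\qquad
 Z=\diag(U_0,X_0).
\]
The polar factor of $Z$ is $\diag(\wh U,\wh X)$, and
$\sigma_{\min}(Z)\geq\omega/\sqrt3$. By \eqref{R0} and \eqref{adjoint},
$\|HZ-ZD\|\leq\sqrt3\rho/2$. Therefore $S_1=A\wh X-\wh UD_\alpha$ and
$S_2=A^T\wh U-\wh XD_\alpha$ have norm at most $3\rho/(\sqrt2\omega)$. Define
\[
 A'=\wh UD_\alpha\wh X^T+(I-\wh U\wh U^T)A(I-\wh X\wh X^T).
\]
Then $A'\wh X=\wh UD_\alpha$ and $A'^T\wh U=\wh XD_\alpha$. Moreover,
\[
 A-A'=S_1\wh X^T+\wh US_2^T(I-\wh X\wh X^T).
\]
The two terms have orthogonal row spaces, so $\|A-A'\|\leq3\rho/\omega$. The
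same construction for $B$ gives $B'\wh X=\wh VD_\beta$ and
$B'^T\wh V=\wh XD_\beta$, and \eqref{partial} follows.
\end{proof}

\begin{corollary}\label{cor:backward}
Assume \eqref{pert}. Let $Y$ consist, before scaling, of any set of
$(K+F)$-orthonormal eigenvectors of $(M+E,K+F)$ whose eigenvalues have modulus
at most $1-48\kappa^2\epsilon$, and let $\Lambda$ hold these eigenvalues. Then
\eqref{partial} holds with
$\|\Delta A\|,\|\Delta B\|\leq72\kappa^2\epsilon$.
\end{corollary}

\begin{proof}
The eigenvalues of $(K+F,K)$ lie in $[\frac34,\frac54]$, so
$\|K^{1/2}Y\|\leq\sqrt{5/3}$ after scaling. From $MY-KY\Lambda=FY\Lambda-EY$
we get $\rho\leq4\sqrt{5/3}\,\kappa^2\epsilon\leq6\kappa^2\epsilon$.
Lemma~\ref{lem:weights}(i) gives $\omega\geq\frac14$. Now use
Theorem~\ref{thm:backward}, $G^\dagger G=I$ and $\|G\|=1$.
\end{proof}

The constant depends neither on the dimensions nor on the gaps between the
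angles. By \eqref{recover} and \eqref{valuebound}, the corollary covers at
once all components with $\min\{\alpha_i,\beta_i\}\geq50\kappa^2\epsilon$.

\section{The smallest order of a definite formulation}\label{sec:4}

The pair \eqref{MK} has one block row more than \eqref{pair1} or
\eqref{pair2}. We now show that all of these rows are needed. It suffices to
look at the manifold
\[
 \mathcal{Q}=\{(A,B):\ A^TA+B^TB=I_n\},
\]
on which $\kappa=1$. A lower bound for formulations on $\mathcal{Q}$ also
holds for formulations defined on any larger set of pairs.

\begin{definition}\label{def}
A {\em smooth definite formulation} of order $N$ is a twice continuously
differentiable map from $\mathcal{Q}$ to pairs $(\mathcal{M},\mathcal{K})$ of
real or complex Hermitian $N\times N$ matrices, together with a continuous,
strictly increasing function $\psi:[0,\pi/2]\to\R$, such that
\begin{itemize}
\item[(a)] $\mathcal{K}$ is positive definite at every point of $\mathcal{Q}$;
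\item[(b)] whenever $A$ and $B$ have full column rank, the eigenvalues of
$(\mathcal{M},\mathcal{K})$ in the open interval $(\psi(0),\psi(\pi/2))$ are
exactly $\psi(\theta_1),\dots,\psi(\theta_n)$, counted with multiplicity.
\end{itemize}
\end{definition}

A decreasing $\psi$ is covered by changing the sign of $\mathcal{M}$. The
pairs \eqref{pair1} and \eqref{pair2} violate (a) where $B$ or $A$ loses rank;
their behavior near such points is described by \eqref{oldcond} and
Example~\ref{ex}. Table~\ref{tab} lists four formulations that satisfy the
definition. For the first three this is immediate from \eqref{gsvd}.

\begin{table}[ht]
\centering
\caption{Smooth definite formulations. By Theorem~\ref{thm:lower}, for
$n\geq2$ each has the least order compatible with its last two
columns.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$(\mathcal{M},\mathcal{K})$&order&$\psi(\theta)$&$\psi'(0)>0$&
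$\psi'(\pi/2)>0$\\ \hline
$(A^TA,\ G^TG)$&$n$&$\sin^2\theta$&no&no\\
$(\wh A,\ \diag(I,G^TG))$&$m+n$&$\sin\theta$&yes&no\\
$(\wt B,\ \diag(I,G^TG))$&$p+n$&$-\cos\theta$&no&yes\\
$(M,K)$&$m+p+n$&$\varphi(\theta)$&yes&yes\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:lower}
Let $m,p\geq n\geq2$, and consider a smooth definite formulation of order $N$.
The one-sided derivatives $\psi'(0)$ and $\psi'(\pi/2)$ exist, and the
following statements hold.
\begin{itemize}
\item[\rm(i)] If $\psi'(0)>0$, then $N\geq m+n$. If $\psi'(\pi/2)>0$, then
$N\geq p+n$. If both are positive, then $N\geq m+p+n$.
\item[\rm(ii)] If $N<m+p+n$, there are $\theta_*\in\{0,\pi/2\}$ and $c>0$ with
the following property. Let $\epsilon>0$ be sufficiently small, and let
$(A,B)\in\mathcal{Q}$ have an angle with
$|\theta_i-\theta_*|\leq c\sqrt\epsilon$. Then, for one choice of sign, the
eigenvalue $\psi(\theta_i)\pm\epsilon$ of
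$(\mathcal{M}\pm\epsilon\mathcal{K},\mathcal{K})$ equals $\psi(\wh\theta_i)$
with $|\wh\theta_i-\theta_i|\geq c\sqrt\epsilon$.
\end{itemize}
\end{theorem}

The proof rests on the following lemma, which says that the Jordan--Wielandt
matrix is the smallest matrix of its kind. For real symmetric $L$, the second
half of its proof could be replaced by the structure theorem for disjointness
preservers of Li, Tsai, Wang and Wong \cite{li}. We give a short direct
argument that also covers complex Hermitian $L$.

\begin{lemma}\label{lem:linear}
Let $m,n\geq2$, and let $L$ be a real linear map from $\R^{m\times n}$ to the
Hermitian $d\times d$ matrices. Suppose that, for every $Z$, the positive
eigenvalues of $L(Z)$ are the nonzero singular values of $Z$, counted with
multiplicity. Then $d\geq m+n$.
\end{lemma}

\begin{proof}
Since $L(-Z)=-L(Z)$, the nonzero eigenvalues of $L(Z)$ are the nonzero
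singular values of $Z$ and their negatives. In particular, $L$ maps matrices
of rank one to matrices of rank two. Let $L_{ij}=L(e_ie_j^T)$ and
$\mathcal{R}_{ij}=\mathcal{R}(L_{ij})$, where the $e_i$ are coordinate
vectors.

If $i\neq k$ and $j\neq l$, then $\tr(L_{ij}+tL_{kl})^4=2+2t^4$ for real $t$.
With $C=L_{ij}L_{kl}$, the coefficient of $t^2$ is
\[
 0=4\|C\|_F^2+2\tr(C^2)\geq2\|C\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Hence $C=0$, that is,
\begin{equation}\label{orth}
 \mathcal{R}_{ij}\perp\mathcal{R}_{kl}\qquad
 \mbox{if $i\neq k$ and $j\neq l$.}
\end{equation}

If the ranges of two Hermitian matrices intersect trivially, then the null
space of their sum is the intersection of their null spaces, and their ranks
add. But $L_{i1}+L_{i2}$ and $L_{1j}+L_{2j}$ have rank two, not four. We can
therefore choose nonzero vectors
\[
 f_i\in\mathcal{R}_{i1}\cap\mathcal{R}_{i2}\quad(1\leq i\leq m),\qquad
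 g_j\in\mathcal{R}_{1j}\cap\mathcal{R}_{2j}\quad(1\leq j\leq n).
\]
For $i\neq k$ we have $f_i\in\mathcal{R}_{i1}$ and $f_k\in\mathcal{R}_{k2}$,
so $f_i\perp f_k$ by \eqref{orth}. Similarly $g_j\perp g_l$ for $j\neq l$.
Given $i$ and $j$, pick $i',j'\in\{1,2\}$ with $i'\neq i$ and $j'\neq j$. Then
$f_i\in\mathcal{R}_{ij'}$ and $g_j\in\mathcal{R}_{i'j}$, so $f_i\perp g_j$. We
have found $m+n$ mutually orthogonal nonzero vectors in $\mathbb{C}^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Hermitian matrix $H=\mathcal{K}^{-1/2}\mathcal{M}\mathcal{K}^{-1/2}$ has
the eigenvalues of $(\mathcal{M},\mathcal{K})$ and is twice continuously
differentiable on $\mathcal{Q}$. By (b) and continuity, the $\psi(\theta_i)$
are among its eigenvalues at every point of $\mathcal{Q}$. Let
$A_0\in\R^{m\times n}$ and $B_0\in\R^{p\times n}$ have orthonormal columns.

{\em Step 1: linearization at $A=0$.} Let $Z\in\R^{m\times n}$ have singular
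values $s_1(Z)\geq\dots\geq s_n(Z)$. For small $t$, the smooth curve
\begin{equation}\label{curve}
 t\mapsto\big(tZ,\ B_0(I-t^2Z^TZ)^{1/2}\big)
\end{equation}
lies in $\mathcal{Q}$, and its tangent at $t=0$ is $(Z,0)$. For $t\geq0$ its
angles are $\arcsin(ts_j(Z))$. Along the curve,
$H=H_0+tH_1(Z)+\mathcal{O}(t^2)$, where $H_0$ is independent of $Z$ and $H_1$
is linear.

The number $\psi(0)$ is an eigenvalue of $H_0$ of some multiplicity $d\geq n$.
Let the columns of $Q$ be an orthonormal basis of its eigenspace, and let
$\ell_1(Z)\geq\dots\geq\ell_d(Z)$ be the eigenvalues of $L(Z)=Q^*H_1(Z)Q$. By
first order perturbation theory for a multiple eigenvalue of a Hermitian
matrix \cite{stewartsun}, the $d$ eigenvalues of $H$ that tend to $\psi(0)$ as
$t\downarrow0$ are, in decreasing order,
\begin{equation}\label{cluster}
 \psi(0)+t\ell_j(Z)+\mathcal{O}(t^2),\qquad j=1,\dots,d.
\end{equation}
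Let $Z$ have full column rank and let $t>0$ be small. By (b), the first $n$ of
these eigenvalues are $\psi(\arcsin(ts_j(Z)))$, and the other $d-n$ are at
most $\psi(0)$. The choice $Z=A_0$, $t=\sin\theta$ gives
\begin{equation}\label{taylor}
 \psi(\theta)=\psi(0)+\gamma\theta+\mathcal{O}(\theta^2),\qquad
 \gamma=\ell_1(A_0)\geq0.
\end{equation}
Thus $\psi'(0)=\gamma$ exists. Comparing \eqref{cluster} with \eqref{taylor},
we obtain
\[
 \ell_j(Z)=\gamma s_j(Z)\quad(j\leq n),\qquad \ell_j(Z)\leq0\quad(j>n).
\]
By continuity these relations hold for every $Z$. If $\gamma>0$, then
Lemma~\ref{lem:linear} applies to $L/\gamma$ and gives $d-n\geq m$.

{\em Step 2: counting along a path.} Consider the pairs
$(\sin\theta\,A_0,\cos\theta\,B_0)$ for $0<\theta<\pi/2$. By (b),
$\psi(\theta)$ is an eigenvalue of $H$ of multiplicity exactly $n$. Let $k_-$
and $k_+$ be the numbers of eigenvalues strictly below and strictly above it.
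Both are lower semicontinuous in $\theta$, and $k_-+k_+=N-n$. Hence both are
constant.

For small $\theta$ this path is the curve \eqref{curve} with $Z=A_0$. If
$\psi'(0)>0$, Step~1 therefore gives $k_-\geq d-n\geq m$. Now interchange $A$
and $B$, and replace $\mathcal{M}$ by $-\mathcal{M}$ and $\psi(\theta)$ by
$-\psi(\pi/2-\theta)$. The same argument shows that $\psi'(\pi/2)$ exists, and
that $k_+\geq p$ if it is positive. This proves (i).

{\em Step 3: the loss of accuracy.} If $N<m+p+n$, one of the two derivatives
vanishes. By the symmetry just used, we may assume $\psi'(0)=0$ and take
$\theta_*=0$. By \eqref{taylor} and the boundedness of $\psi$, there is $c>0$
with $\psi(\theta)-\psi(0)\leq\theta^2/(4c^2)$ on $[0,\pi/2]$. For small
$\epsilon$ and $\theta_i\leq c\sqrt\epsilon$, the number
$\psi(\theta_i)+\epsilon$ equals $\psi(\wh\theta_i)$ for some $\wh\theta_i$.
Then $\epsilon\leq\psi(\wh\theta_i)-\psi(0)\leq\wh\theta_i^2/(4c^2)$, so
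$\wh\theta_i\geq2c\sqrt\epsilon$. This proves (ii).
\end{proof}

Smaller orders become possible if the requirements of Definition~\ref{def} are
dropped, as three examples on $\mathcal{Q}$ show.
\begin{itemize}
\item The matrix $(A^TA)^{1/2}-(B^TB)^{1/2}$ of \cite{gawlik} has order $n$
and $\psi(\theta)=\sin\theta-\cos\theta$, so that $\psi'\geq1$. It is not
differentiable where $A$ or $B$ loses rank.
\item The product of two reflections $W=\diag(-I_m,I_p)(2GG^T-I)$ has order
$m+p$. It rotates the plane spanned by $[u_j^T,0]^T$ and $[0,v_j^T]^T$ by
$2\theta_j$, a classical fact. Its eigenvalues $e^{\pm2\mathrm{i}\theta_j}$
are perfectly conditioned, but $W$ is not Hermitian in general.
\item The Hermitian matrix $-\frac12(W+W^T)+\frac{1}{16\mathrm{i}}(W^2-W^{-2})$
of order $m+p$ has the eigenvalues $\psi(\pm\theta_j)$, where
$\psi(\theta)=-\cos2\theta+\frac18\sin4\theta$ and $\psi'\geq\frac12$ on
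$[0,\pi/2]$. It violates (b), since the spurious eigenvalue $\psi(-\theta_j)$
meets the desired one at $\theta_j=\pi/4$.
\end{itemize}

\section{Practical choice strategies}\label{sec:5}

A target $\tau\in(0,\infty)$ for the generalized singular values corresponds
to the shift $\mu=\varphi(\arctan\tau)$ for \eqref{MK}. By
Theorem~\ref{thm:eig} and Sylvester's law of inertia, the number of negative
eigenvalues of $M-\mu K$ is $m$ plus the number of $\sigma_i$ below $\tau$.
For a Krylov subspace method, the cross product need not be formed, because
\[
 K^{-1}M\begin{bmatrix}f\\g\\h\end{bmatrix}
 =\begin{bmatrix}Ah-f\\Bh+g\\2G^\dagger[f^T,g^T]^T\end{bmatrix}.
\]
Each product requires one least squares solve with $G$, as does a step of
joint bidiagonalization \cite{zha}.

Our results suggest the following strategy when $G$ is well conditioned.
\begin{itemize}
\item If the desired generalized singular values are known to lie on one side
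of $1$, then \eqref{oldcond} shows that one of the smaller pairs \eqref{pair1}
and \eqref{pair2} already gives them modest condition numbers.
\item If both small and large values are wanted, or their location is unknown,
\eqref{MK} delivers them from one eigenvalue problem. No estimates of
$\kappa(A)$ and $\kappa(B)$ are needed.
\end{itemize}

There are two costs besides the larger order. First, the desired eigenvalues
of \eqref{MK} are interior, which may slow an iterative eigensolver. Step~2 of
the proof of Theorem~\ref{thm:lower} shows that this is unavoidable in the
class of Definition~\ref{def}: on the path considered there, a formulation
that is accurate at both ends has at least $m$ eigenvalues below the desired
ones and at least $p$ above them. Second, the factor $\|x\|^2$ in
Theorem~\ref{thm:cond} can be as large as $\kappa^2$. Thus \eqref{MK} does not
remove the effect of an ill conditioned $G$, for which the pencil of
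\cite{zwaan} may be preferable. Our analysis concerns attainable accuracy. We
have not run numerical experiments and make no claim about running times.

\section{Conclusions}\label{sec:6}

For $m,p\geq n$ and a stacked matrix $G$ of full column rank, the choice
between the formulations \eqref{pair1} and \eqref{pair2} can be avoided as far
as accuracy is concerned. The symmetric definite pair \eqref{MK} determines
every simple, finite and nonzero generalized singular value with a condition
number at most $\sqrt{8/3}$ times that of the better of the two. Under the
perturbations \eqref{pert}, all chordal errors are at most
$7\kappa^2(G)\epsilon$. Its eigenvectors contain $u$, $v$ and $x$ with
comparable weights. The computed components that are not numerically zero or
infinite form, after orthogonalization, a partial GSVD of a pair within
$\mathcal{O}(\kappa^2(G)\epsilon)$ of $(A,B)$.

For $n\geq2$, the least order of a smooth definite formulation is also
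determined exactly. Beyond the $n$ rows that any such formulation needs, full
accuracy at small generalized singular values costs $m$ rows, full accuracy at
large ones costs $p$ rows, and the two costs add. Within this class, a choice
of which end to compute accurately is necessary precisely when the order is
required to be less than $m+p+n$.

\end{document}
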